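\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\wh}{\widehat\theta}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title[On the bias of the non-standard drift estimate]{On the bias of the non-standard drift estimate in mixed models with fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what the non-standard drift estimate of Kozachenko, Melnikov and Mishura converges to in a scalar autonomous equation driven by a fractional Brownian motion with $H>\frac12$ and an independent Wiener process. The coefficients are smooth and Lipschitz, and the respective noise coefficients $b$ and $c$ are bounded and uniformly positive. If the solution is bounded in mean square, or if the coefficients and the drift potential are periodic, we prove that the estimate converges almost surely and locate its limit. When $b/c^2$ is constant, in particular for additive noise, the limit lies strictly between zero and the true parameter $\theta\ne0$, with no monotonicity assumption on the drift. For every periodic pair $b,c$ with non-constant $b/c^2$ there is a drift for which this fails. For constant $b/c^2$, $\theta>0$ and a drift pointing inward at infinity, the sequential estimate with threshold $h$ keeps the Gaussian upper tail bound of the diffusion case up to $O(h^{-1/2}\log h)$, uniformly in the Hurst index and in the intensity of the fractional noise. The main auxiliary result is a maximal inequality for diffusions in an arbitrarily moving frame.
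\end{abstract}

\maketitle

\section{Introduction}

Mixed stochastic differential equations describe systems that feel both a white noise and a noise with long memory. In the autonomous case such an equation reads
\begin{equation}\label{intro}
dX_t=\theta a(X_t)\,dt+b(X_t)\,dB^H_t+c(X_t)\,dW_t ,
\end{equation}
where $W$ is a Wiener process and $B^H$ is a fractional Brownian motion (fBm) with $H>\frac12$. To estimate $\theta$, Kozachenko, Melnikov and Mishura \cite{KMM} proposed the non-standard estimate
\[
\wh_T=\int_0^T\frac{a}{c^2}(X_s)\,dX_s\Big/\int_0^T\frac{a^2}{c^2}(X_s)\,ds
\]
and its sequential version. This is the maximum likelihood estimate of the model with $b=0$, and it requires neither $b$ nor $H$. Its strong consistency is proved in \cite{KMM} under a growth condition on a fractional derivative of the process $ab/c^2$, and also for linear models, where the ratios $a/c$ and $b/c$ are non-random. What does $\wh_T$ estimate when these ratios depend on the state and the solution is stable? If it is wrong, can one tell in which direction without knowing the shape of the drift?

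Non-standard estimates with non-random ratios were studied further in \cite{BMZ}. For stable scalar equations without a Wiener component, pathwise least squares estimates are known to collapse to zero; see \cite{HN}, \cite{CM} for fractional noise and \cite[Proposition 3.5]{PRZ} for coloured noise. A related bias for multiscale data was found in \cite{PPS}. With two noises and a linear drift, the limit of $\wh_T$ follows from the limiting variance of $X$, as computed for a close model in \cite{CWX}. For additive noise and a monotone drift, the sign of $E\int_0^Ta(X_s)dB_s^H$ can be read from the trace term that separates the pathwise integral from the divergence integral used in \cite{HN}, \cite{HNZ}. That term contains $a'(X_t)$, so it has no evident sign for a double-well or a periodic potential. We know of no earlier result on the direction of the error in such models. The true likelihood for additive mixed noise, which does require $b$ and $H$, is treated in \cite{CCK}, \cite{CK}.

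We assume that the two noises are independent and that the coefficients satisfy the smoothness and non-degeneracy conditions $(A_1)$, $(A_2)$ below. Suppose that $X$ is bounded in mean square, or that $b$, $c$ and a primitive of $a/c^2$ have a common period. We prove that $\wh_T$ converges a.s.\ to a constant $\theta_\infty$, which satisfies a quadratic inequality (Theorem \ref{limit}). If $b/c^2$ is constant and $\theta\ne0$, the inequality says that
\[
0<\theta_\infty/\theta<1 .
\]
So in these models the estimate is never consistent, but it always finds the right sign and always understates the size of $\theta$. Among periodic models, this property characterizes the pairs with constant $b/c^2$ (Theorem \ref{shrink}).

Since the error has a known direction, half of the classical sequential theory survives. Let $b/c^2$ be constant, let $\theta>0$, and let $a$ point inward at infinity. If observation is stopped at the time $\upsilon(h)$ when the denominator of $\wh_T$ reaches $h\ge2$, then
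\[
P\big\{\sqrt h\,(\wh_{\upsilon(h)}-\theta)>x\big\}\le1-\Phi(x)+Ch^{-1/2}\log h ,
\]
where $\Phi$ is the standard normal distribution function (Theorem \ref{sequential}). The constant does not depend on $H$ or on the intensity of the fractional noise. It even stays the same if $B^H$ is replaced by any process that is independent of $W$ and H\"older continuous of order greater than $\frac12$.

The reason for the sign is thermodynamic. For $b=c=1$, the process $X-B^H$ is a diffusion in a potential dragged along the path of $-B^H$. The fractional term in the error of $\wh_T$ is proportional to the work spent on dragging, and the second law gives this work a sign. Our exponential bound (Lemma \ref{expbound}) is a fixed-starting-point counterpart of the identities of Jarzynski \cite{Jar} and Chetrite and Gaw\c{e}dzki \cite{CG}. Its stationary consequence \eqref{Q} is akin to the relations between volume contraction, entropy and Fisher information in \cite{Bax}, \cite{BBP}. What we add is a maximal inequality that is uniform over the driving paths, a proof of strictness for fractional driving, and the statistical conclusions.

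Section 2 describes the model and the estimates and reduces the equation to an It\^o equation. Section 3 contains the maximal inequality and an ergodic theorem. The main results are proved in Section 4, where the Ornstein--Uhlenbeck model is used to show that they are sharp in several respects. Two technical proofs are given in the Appendix.

\section{Model description and preliminaries}

\subsection{Model description}
We allow a general perturbation $Z$ in place of $B^H$ and consider
\begin{equation}\label{mixed}
X_t=x_0+\theta\int_0^ta(X_s)\,ds+\int_0^tb(X_s)\,dZ_s+\int_0^tc(X_s)\,dW_s,\qquad t\ge0 .
\end{equation}
The integral with respect to $Z$ is the pathwise integral of \cite{Zah}, and the last one is an It\^o integral. The following assumptions are in force everywhere except in Example \ref{dependent}, where independence is dropped.
\begin{itemize}
\item[$(A_1)$] The functions $b,c\in C^2(\RR)$ are bounded together with their first two derivatives, $\inf b>0$ and $\inf c>0$.
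\item[$(A_2)$] The function $a\in C^1(\RR)$ is not identically zero, and $a'$ and $(a/b)'$ are bounded.
\item[$(A_3)$] The process $Z$ is independent of $W$, $Z_0=0$, and the paths of $Z$ are locally H\"older continuous of some order greater than $\frac12$.
\end{itemize}
A process satisfying $(A_3)$ is called \emph{admissible}. Examples are $Z=\beta B^H$ with $\beta\in\RR$, $H\in(\frac12,1)$ and $B^H$ independent of $W$. By independence, we may use a filtration $\{\F_t\}$ for which $W$ is a Wiener process and the whole path of $Z$ is $\F_0$-measurable. The letter $C$ denotes constants that may depend on $a,b,c,x_0,\theta$. Outside the Appendix they never depend on $Z$.

By \cite[Theorem 3.1]{MS}, equation \eqref{mixed} has a unique solution in the class
\[
\sup_{t\le T}\Big(|X_t|+\int_0^t|X_t-X_s|(t-s)^{-1-\alpha}ds\Big)<\infty\quad\text{a.s.},\qquad T>0,
\]
where $\alpha<\frac12$ is close enough to $\frac12$. By estimate (3) of \cite{MS}, the pathwise integral in \eqref{mixed} is then H\"older continuous of order $1-\alpha>\frac12$. Hence $X$ is H\"older continuous of every order below $\frac12$ and has quadratic variation $\int_0^tc^2(X_s)ds$, and the pathwise integral is a limit of Riemann sums. Therefore the It\^o formula \cite{Fol} holds: for $g\in C^2(\RR)$,
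\begin{equation}\label{ito}
dg(X_t)=\big(\theta ag'+\tfrac12c^2g''\big)(X_t)\,dt+(bg')(X_t)\,dZ_t+(cg')(X_t)\,dW_t .
\end{equation}

Put
\[
F(x)=\int_{x_0}^x\frac{a(y)}{c^2(y)}\,dy,\qquad \varphi=\frac ac,\qquad \psi=\frac c2\Big(\log\frac b{c^2}\Big)' .
\]
For the limit theorems we take $Z=B^H$ and assume one of two stability conditions.
\begin{itemize}
\item[$(B_1)$] $\sup_{t\ge0}EX_t^2<\infty$.
\item[$(B_2)$] The functions $b$, $c$ and $F$ are periodic with a common period.
\end{itemize}
The next lemma, proved in the Appendix, shows that $(B_1)$ follows from a condition at infinity alone.

\begin{lemma}\label{moments}
Let $Z=B^H$ and
\[
\limsup_{|x|\to\infty}\Big(\theta a(x)-\frac{c^2(x)b'(x)}{2b(x)}\Big)\sgn x<0 .
\]
Then $(B_1)$ holds. In particular, it holds if $\theta a(x)\sgn x\to-\infty$ as $|x|\to\infty$.
\end{lemma}

\subsection{The non-standard estimate and its sequential version}
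Let
\[
I_T=\int_0^T\varphi^2(X_s)\,ds,\qquad M_T=\int_0^T\varphi(X_s)\,dW_s .
\]
When $I_T>0$, the estimate denoted by $\theta_T^{(3)}$ in \cite{KMM} is
\begin{equation}\label{estimate}
\wh_T=\frac1{I_T}\int_0^TF'(X_s)\,dX_s=\theta+\frac1{I_T}\int_0^T\frac{ab}{c^2}(X_s)\,dZ_s+\frac{M_T}{I_T}.
\end{equation}
By \eqref{ito},
\begin{equation}\label{noint}
\wh_TI_T=F(X_T)-\frac12\int_0^T(c^2F'')(X_s)\,ds .
\end{equation}
The sequential estimate is $\wh_{\upsilon(h)}$, where $\upsilon(h)=\inf\{t:I_t=h\}$. If $I_\infty=\infty$ a.s., then $h^{-1/2}M_{\upsilon(h)}$ is standard normal by the Dambis--Dubins--Schwarz theorem. So for $Z=0$ the sequential estimate has exactly the law $N(\theta,1/h)$; see \cite[Chapter 17]{LS}.

\subsection{Reduction to an It\^o equation}
The map $\Lambda(x)=\int_{x_0}^xdy/b(y)$ is a bi-Lipschitz bijection of $\RR$. Put $U_t=\Lambda(X_t)$ and define functions of $u=\Lambda(x)$ by
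\begin{equation}\label{coeff}
\sigma(u)=\frac{c(x)}{b(x)},\qquad k(u)=\frac{a(x)}{b(x)}=\sigma(u)\varphi(x),\qquad m(u)=\sigma(u)\big(\theta\varphi(x)+\psi(x)\big).
\end{equation}
Since $d/du=b\,d/dx$, direct differentiation gives
\begin{equation}\label{kprime}
\mu(u):=m(u)+\sigma\sigma'(u)=\Big(\frac{\theta a}b-\frac{c^2b'}{2b^2}\Big)(x),\qquad k'(u)=(c^2F''-2\varphi\psi)(x).
\end{equation}
The functions $\sigma,k,m,\mu$ have bounded continuous derivatives, and $0<\sigma_0\le\sigma\le\sigma_1$ for some constants $\sigma_0,\sigma_1$. By \eqref{ito},
\begin{equation}\label{U}
dU_t=\mu(U_t)\,dt+\sigma(U_t)\,dW_t+dZ_t,\qquad U_0=0 .
\end{equation}
Thus $V=U-Z$ solves
\begin{equation}\label{V}
dV_t=\mu(V_t+Z_t)\,dt+\sigma(V_t+Z_t)\,dW_t,\qquad V_0=0 .
\end{equation}
Given $\F_0$, this is an It\^o equation whose coefficients are non-random, continuous in time and Lipschitz in space. It describes the diffusion with generator
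\[
\mathcal Lg=\tfrac12\sigma^2g''+\mu g'=\tfrac12(\sigma^2g')'+mg'
\]
with its coefficients carried along the path of $-Z$. Translations do not change Lipschitz constants or $\sigma_0$. This is why the bounds of the next section do not depend on $Z$.

\section{Auxiliary results for diffusions in a moving frame}

We begin with a standard coupling estimate. We write $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$.

\begin{lemma}\label{coupling}
Let $p(t,x)$ and $q(t,x)\ge\sigma_0$ be continuous and Lipschitz in $x$ uniformly in $t$, and let $K$ be a Lipschitz constant for $p$. Let $\xi,\xi'$ solve $d\xi=p(t,\xi)dt+q(t,\xi)dW$ with independent Wiener processes, starting from $x$ and $x'$ at time $0$. Then their first meeting time $\tau$ satisfies
\[
P\{\tau>1\}\le2\Phi\big(e^K|x-x'|/\sigma_0\big)-1\le e^K|x-x'|/\sigma_0 .
\]
The same bound holds for $\|\mathrm{Law}(\xi_T)-\mathrm{Law}(\xi'_T)\|$ if $T\ge1$.
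\end{lemma}

\begin{proof}
Let $x>x'$. For $t<\tau$ the It\^o formula gives $0<e^{-Kt}(\xi_t-\xi_t')\le x-x'+N_t$, where $N$ is a continuous local martingale with $N_0=0$ and quadratic variation at least $\sigma_0^2e^{-2K}$ at time $1$. After a time change, the event $\{\tau>1\}$ forces a Wiener process to stay above $-(x-x')$ up to time $\sigma_0^2e^{-2K}$. The reflection principle gives the first claim. By the strong Markov property, the process that follows $\xi'$ before $\tau$ and $\xi$ after $\tau$ has the law of $\xi'$. This gives the second claim.
\end{proof}

\begin{definition}
A \emph{test function} with constant $L$ is an $\F_0$-measurable random function $v(t,u)$, $t\ge0$, $u\in\RR$, such that $v$ and $v'=\partial_uv$ are continuous and $|v'|\le L$, where $L$ is non-random. For such $v$ we put
\begin{equation}\label{G}
G_T(v)=\int_0^T\Big(m'-v'-\frac{v^2}{2\sigma^2}\Big)(s,U_s)\,ds-\int_0^T\frac v\sigma(s,U_s)\,dW_s .
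\end{equation}
\end{definition}

The next lemma identifies a weighted exponential moment of $G_T(v)$ with the gradient of a Markov evolution. The gradient is then bounded by coupling, as in \cite{Cra}.

\begin{lemma}\label{expbound}
Let $v$ be a test function with constant $L$, and let $K=\sup|m'|+L$. For every $T\ge1$ and every continuous integrable $f\ge0$,
\[
E\big[f(V_T)e^{G_T(v)}\big]\le\frac{e^K}{\sigma_0}\int_\RR f(x)\,dx .
\]
\end{lemma}

\begin{proof}
Conditioning on $\F_0$, we may assume that $Z$ and $v$ are non-random. Let $\xi^x$ solve
\[
d\xi_t^x=(m-v)(t,\xi^x_t+Z_t)\,dt+\sigma(\xi_t^x+Z_t)\,dW_t,\qquad\xi_0^x=x,
\]
with the same $W$ for all $x$. For $x>0$ the difference $\xi^x-\xi^0$ solves a linear equation, so
\[
\frac{\xi_T^x-\xi_T^0}x=\exp\Big\{\int_0^Tp_s^x\,ds+\int_0^Tq_s^x\,dW_s-\frac12\int_0^T(q_s^x)^2ds\Big\}.
\]
Here $p_s^x$ and $q_s^x$ are the averages of $m'-v'$ and of $\sigma'$ over the segment between $\xi_s^0+Z_s$ and $\xi^x_s+Z_s$. They are bounded, and $\xi^x\to\xi^0$ uniformly on $[0,T]$ in probability as $x\downarrow0$. Hence the right-hand side converges in probability to
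\[
J=\exp\Big\{\int_0^T(m'-v')\,ds\Big\}\exp\Big\{\int_0^T\sigma'\,dW_s-\frac12\int_0^T(\sigma')^2ds\Big\},
\]
where the integrands are evaluated at $(s,\xi_s^0+Z_s)$.

Put $\Psi(y)=\int_{-\infty}^yf$. The variables $x^{-1}(\Psi(\xi_T^x)-\Psi(\xi_T^0))$ are non-negative and converge in probability to $f(\xi_T^0)J$. Since $0\le\Psi\le\int f$, Lemma \ref{coupling} bounds their expectations by $\sigma_0^{-1}e^K\int f$. By Fatou's lemma,
\begin{equation}\label{gradient}
E\big[f(\xi_T^0)J\big]\le\sigma_0^{-1}e^K\int f .
\end{equation}

The second factor of $J$ is a Girsanov density with a bounded integrand. It adds $\sigma\sigma'$ to the drift. Therefore the left-hand side of \eqref{gradient} equals
\begin{equation}\label{eta}
E\Big[f(\eta_T)\exp\int_0^T(m'-v')(s,\eta_s+Z_s)\,ds\Big],
\end{equation}
where $\eta$ solves \eqref{V} with $\mu$ replaced by $\mu-v$. The law of $\eta$ on $[0,T]$ has density
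\[
\exp\Big\{-\int_0^T\frac v\sigma(s,U_s)\,dW_s-\frac12\int_0^T\frac{v^2}{\sigma^2}(s,U_s)\,ds\Big\}
\]
with respect to the law of $V$. Indeed, on the set of paths that stay in $(-R,R)$ this is Girsanov's theorem with a bounded integrand. Neither equation explodes, so we may let $R\to\infty$ by monotone convergence. Thus \eqref{eta} equals $E[f(V_T)e^{G_T(v)}]$.
\end{proof}

We now pass to a bound that holds for all times at once, and hence at stopping times.

\begin{theorem}\label{maximal}
For every test function $v$ with constant $L$ there is a random variable $\zeta\ge0$ such that a.s.
\[
G_T(v)\le5\log(1+T+I_T)+\zeta\qquad\text{for all }T\ge0,
\]
and $\zeta$ has the following property.
\begin{itemize}
\item[$(D)$] $P\{\zeta>y\}\le Ce^{-y/2}$ for all $y\ge0$, with $C$ independent of $Z$.
\end{itemize}
The constant depends on $v$ only through $L$.
\end{theorem}

\begin{proof}
Write $G_t=G_t(v)$, take $f(x)=(1+|x|)^{-2}$ and fix $y\ge0$. By Lemma \ref{expbound}, $E[f(V_n)e^{G_n}]\le C$ for all integers $n\ge1$, and the case $n=0$ is trivial. For $t\in[n,n+1]$,
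\[
e^{G_t}\le e^Ke^{G_n}\exp\Big\{-\int_n^t\frac v\sigma\,dW_s-\frac12\int_n^t\frac{v^2}{\sigma^2}\,ds\Big\},
\]
and the last factor is a positive supermartingale starting from $1$. The maximal inequality for supermartingales gives
\[
P\Big\{f(V_n)\sup_{n\le t\le n+1}e^{G_t}>(n+1)^2e^y\Big\}\le C(n+1)^{-2}e^{-y}.
\]
By Chebyshev's inequality,
\[
P\Big\{\Big|\int_0^n\sigma(U_s)\,dW_s\Big|>(n+1)^{3/2}e^{y/2}\Big\}\le\sigma_1^2(n+1)^{-2}e^{-y}.
\]
With probability at least $1-Ce^{-y}$, none of these events occurs for any $n\ge0$. By \eqref{coeff} and \eqref{kprime}, $|\mu(U_s)|\le C(1+\varphi^2(X_s))$. So in that case \eqref{V} gives, for $t\in[n,n+1]$,
\[
1+|V_n|\le1+C(n+I_n)+(n+1)^{3/2}e^{y/2}\le Ce^{y/2}(1+t+I_t)^{3/2},
\]
and then
\[
e^{G_t}\le(n+1)^2e^y(1+|V_n|)^2\le Ce^{2y}(1+t+I_t)^5 .
\]
Hence $\zeta=\sup_{t\ge0}\big(G_t-5\log(1+t+I_t)\big)$ has property $(D)$.
\end{proof}

We also need an ergodic theorem for $Z=B^H$ that keeps track of the fractional noise. Extend $B^H$ to a two-sided $\F_0$-measurable fBm $B$, and put $B^{(t)}=B_{t+\cdot}-B_t$. Under $(B_1)$ let $S=\RR$. Under $(B_2)$ the functions \eqref{coeff} have a common period; we let $S$ be the circle of that length and regard $U$ as an $S$-valued process. Given $B$, equation \eqref{U} defines a time-inhomogeneous Markov process on $S$. Denote its transition probabilities by $P^B_{s,t}$, $s\le t$. We write $\nu(g)=\int g\,d\nu$.

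\begin{theorem}\label{ergodic}
Let $Z=B^H$, and let $(B_1)$ or $(B_2)$ hold. There is a probability measure $\rho^B$ on $S$, depending measurably on $B$, such that $\rho_t:=\rho^{B^{(t)}}$ has the following properties.
\begin{itemize}
\item[(a)] For all $s<t$, $\rho_sP^B_{s,t}=\rho_t$ a.s. The measure $E\rho_0$ charges every non-empty open set and, under $(B_1)$, has a finite second moment.
\item[(b)] If $\chi$ is a bounded measurable functional and $g$ is a continuous function on $S$ of at most quadratic growth, then
\[
\frac1T\int_0^T\chi(B^{(t)})\,g(U_t)\,dt\to E\big[\chi(B)\rho_0(g)\big]\quad\text{a.s.\ as }T\to\infty .
\]
\item[(c)] Under $(B_1)$, $U_T^2/T\to0$ a.s.
\end{itemize}
\end{theorem}

The proof is in the Appendix. By (b), the non-random limit
\[
\av g=\lim_{T\to\infty}\frac1T\int_0^Tg(X_t)\,dt
\]
exists a.s.\ for every continuous $g$ of at most quadratic growth under $(B_1)$, and for every continuous $g$ with the period of the coefficients under $(B_2)$. By (a) and $(A_2)$, $\av{\varphi^2}>0$.

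\section{Main results}

\subsection{General results on the limit of the estimate}
In the setting of Theorem \ref{ergodic}, define
\begin{equation}\label{constants}
\theta_\infty=-\frac{\av{c^2F''}}{2\av{\varphi^2}},\qquad
\theta_*=-\frac{\av{\varphi\psi}}{\av{\varphi^2}},\qquad
\Delta^2=\frac{\av{(\psi+\theta_*\varphi)^2}}{\av{\varphi^2}} .
\end{equation}
Thus $-\theta_*$ is the regression coefficient of $\psi(X)$ on $\varphi(X)$, and $\Delta$ measures the residual.

\begin{theorem}\label{limit}
Let $Z=B^H$, and let $(B_1)$ or $(B_2)$ hold. Then $\wh_T\to\theta_\infty$ a.s.\ as $T\to\infty$, and $\wh_{\upsilon(h)}\to\theta_\infty$ a.s.\ as $h\to\infty$. If $\theta\varphi+\psi\equiv0$, then $\theta_\infty=\theta$. In all other cases
\begin{equation}\label{quadratic}
(\theta_\infty-\theta)(\theta_\infty-\theta_*)<\frac{\Delta^2}4 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Convergence.} Under $(B_2)$ the function $F$ is bounded. Under $(B_1)$ we have $|F(X_T)|\le C(1+U_T^2)$. In both cases $F(X_T)/T\to0$ a.s. Since $I_T/T\to\av{\varphi^2}>0$, formula \eqref{noint} gives $\wh_T\to\theta_\infty$. The times $\upsilon(h)$ are finite and tend to infinity, so the sequential estimate has the same limit.

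\emph{A variational inequality.} For $\lambda,\varepsilon\in\RR$ consider
\[
v_0=m-\lambda k,\qquad v_\varepsilon(t,u)=v_0(u)+\varepsilon\chi(B^{(t)})g(u).
\]
Here $g\in C^1(S)$ has compact support, and $\chi$ is a bounded continuous function of finitely many values of the path. Then $v_\varepsilon$ is a test function. Divide the inequality of Theorem \ref{maximal} by $T$ and let $T\to\infty$. The right-hand side tends to zero. By Theorem \ref{ergodic}(b), the stochastic integral in \eqref{G} has quadratic variation $O(T)$, so it is $o(T)$ a.s. Applying Theorem \ref{ergodic}(b) to the remaining terms, we get
\begin{equation}\label{Q}
Q(\varepsilon):=E\int_S\Big(m'-v_\varepsilon'-\frac{v_\varepsilon^2}{2\sigma^2}\Big)(0,u)\,\rho_0(du)\le0 .
\end{equation}

\emph{The non-strict inequality.} Put $y=\theta_\infty-\theta_*$ and $d=\theta-\theta_*$. By \eqref{kprime} and \eqref{constants}, $E\rho_0(k')=-2y\av{\varphi^2}$. Also
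\[
v_0/\sigma=(d-\lambda)\varphi+(\psi+\theta_*\varphi),\qquad\av{\varphi(\psi+\theta_*\varphi)}=0 .
\]
Therefore
\[
Q(0)=\av{\varphi^2}\Big(-2\lambda y-\frac12(d-\lambda)^2-\frac12\Delta^2\Big).
\]
From now on let $\lambda=d-2y$. Then
\[
Q(0)=2\av{\varphi^2}\Big(y(y-d)-\frac{\Delta^2}4\Big),
\]
and \eqref{Q} gives \eqref{quadratic} with the sign $\le$. If $\theta\varphi+\psi\equiv0$, then $\theta_*=\theta$ and $\Delta=0$, so $\theta_\infty=\theta$.

\emph{Strictness.} Suppose that $Q(0)=0$. We must show that $m\equiv0$. By \eqref{Q}, the polynomial $Q(\varepsilon)$ has a maximum at zero. Hence $Q'(0)=0$, that is,
\[
E\big[\chi(B)\,\rho_0(g'+gv_0/\sigma^2)\big]=0 .
\]
The functional $\chi$ is arbitrary and $\rho_0$ is a function of $B$. So $\rho_0(g'+gv_0/\sigma^2)=0$ a.s. Letting $g$ run through a countable dense family, we see that a.s.\ $\rho_0'=(v_0/\sigma^2)\rho_0$ in the sense of distributions. Every solution of this equation is a multiple of $\exp\{\int^uv_0/\sigma^2\}\,du$, so at most one solution is a probability measure. Thus there is a \emph{non-random} measure $\nu$ such that $\rho_t=\nu$ a.s.\ for each $t$.

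Let $e_\omega(u)=e^{i\omega u}$, where $\omega\neq0$ is such that $e_\omega$ is a function on $S$. Let $\overline U$ solve the equation in \eqref{U} with initial law $\nu$, the initial value being independent of $B$ and $W$. By Theorem \ref{ergodic}(a), the conditional law of $\overline U_t$ given $B$ is $\nu$. Apply the It\^o formula to $e_\omega(\overline U_t-B_t)$ and take the conditional expectation given $B$:
\[
e^{-i\omega B_t}\,\nu(e_\omega)=\nu(e_\omega)+\nu(\mathcal Le_\omega)\int_0^te^{-i\omega B_s}\,ds .
\]
Both sides are continuous, so a.s.\ this holds for all $t\ge0$. The right-hand side is continuously differentiable in $t$, and $B$ is not. It follows that $\nu(e_\omega)=0$, and then that $\nu(\mathcal Le_\omega)=0$.

If $S=\RR$, this is impossible, since $\nu(e_\omega)\to1$ as $\omega\to0$. If $S$ is a circle, $\nu$ must be uniform. Then $0=\nu(\mathcal Le_\omega)=i\omega\,\nu(me_\omega)$ for all such $\omega$, so $m$ is constant. But
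\[
m(\Lambda(x))=\frac{c^2(x)}{b(x)}\Big(\theta F+\frac12\log\frac b{c^2}\Big)'(x),
\]
and the derivative of a periodic function vanishes somewhere. Hence $m\equiv0$.
\end{proof}

The inequality takes its simplest form under the following condition, which holds in particular for additive noise.
\begin{itemize}
\item[$(C_1)$] The function $b/c^2$ is constant.
\end{itemize}
It means that the flow of the vector field $b$ preserves $c^{-2}(x)\,dx$, the speed measure of the equation $dX=c(X)dW$.

\begin{theorem}\label{shrink}
Let $Z=B^H$.
\begin{itemize}
\item[(a)] Let $(C_1)$ and one of $(B_1)$, $(B_2)$ hold, and let $\theta\ne0$. Then
\[
0<\lim_{T\to\infty}\frac{\wh_T}\theta=\frac{\theta_\infty}\theta<1\quad\text{a.s.}
\]
\item[(b)] Let $b$ and $c$ have a common period, and let $(C_1)$ fail. Then $a=c^2(\log(b/c^2))'$ satisfies $(A_2)$ and $(B_2)$, and for this drift $\theta_\infty/\theta>1$ whenever $-\frac12<\theta<0$.
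\end{itemize}
\end{theorem}

\begin{proof}
(a) Here $\psi\equiv0$, so $\theta_*=\Delta=0$ and $\theta\varphi+\psi\not\equiv0$. By \eqref{quadratic}, $\theta_\infty(\theta_\infty-\theta)<0$.

(b) The function $a$ is periodic, belongs to $C^1$ and is not identically zero, and $F$ differs from $\log(b/c^2)$ by a constant. This gives $(A_2)$ and $(B_2)$. Further, $\varphi=2\psi$, so $\theta_*=-\frac12$ and $\Delta=0$. For $-\frac12<\theta<0$, inequality \eqref{quadratic} gives $-\frac12<\theta_\infty<\theta$.
\end{proof}

\begin{example}
Let $b$ and $c$ be positive constants. Part (a) applies to the double-well drift $a(x)=2\tanh x-x$ for every $\theta>0$, by Lemma \ref{moments}. It also applies to $a(x)=\sin x$ for every $\theta\ne0$. The constant $b$ may be arbitrarily small or large.
\end{example}

\begin{remark}
Theorem \ref{shrink} does not contradict the consistency theorem for $\theta^{(3)}_T$ in \cite{KMM}. It shows that the growth condition on the fractional derivative assumed there, condition $(C_4)$ of that paper, fails in every model covered by part (a).
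\end{remark}

\subsection{Non-asymptotic bounds and the sequential estimate}
In this subsection $Z$ is any admissible process. Neither stationarity nor ergodicity is assumed.

\begin{theorem}\label{finite}
Let $(C_1)$ hold and $\theta\neq0$. There is a random variable $\zeta\ge0$ with property $(D)$ such that a.s., for all $T$ with $I_T>0$,
\begin{equation}\label{twosided}
-R_T\le\theta\big(\wh_TI_T-F(X_T)\big)\le\theta^2I_T+\theta M_T+R_T ,
\end{equation}
where $2R_T=5\log(1+T+I_T)+\zeta$. Consequently, the following hold a.s.\ on the event $\{I_T/\log T\to\infty\}$.
\begin{itemize}
\item[(a)] If $\theta F$ is bounded from above, then $\limsup_{T\to\infty}\wh_T/\theta\le1$.
\item[(b)] If $F(X_T)/I_T\to0$, then all limit points of $\wh_T/\theta$ lie in $[0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
Under $(C_1)$ we have $\psi=0$ and $m=\theta k$. By \eqref{noint} and \eqref{kprime},
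\[
\int_0^Tm'(U_s)\,ds=-2\theta\big(\wh_TI_T-F(X_T)\big).
\]
Hence
\begin{align*}
G_T(0)&=-2\theta\big(\wh_TI_T-F(X_T)\big),\\
G_T(2m)&=2\theta\big(\wh_TI_T-F(X_T)\big)-2\theta^2I_T-2\theta M_T .
\end{align*}
Apply Theorem \ref{maximal} to these two test functions and take the larger of the two variables $\zeta$. This gives \eqref{twosided}. On the event $\{I_T/\log T\to\infty\}$ we have $R_T/I_T\to0$, and $M_T/I_T\to0$ by the law of large numbers for local martingales. Dividing \eqref{twosided} by $\theta^2I_T$ gives (a) and (b).
\end{proof}

For the sequential estimate we assume that the drift points inward at infinity.
\begin{itemize}
\item[$(C_2)$] $\theta>0$ and $\limsup_{|x|\to\infty}a(x)\sgn x<0$.
\end{itemize}
A perturbation could in principle delay the stopping time by holding $X$ where $a$ is small. Theorem \ref{maximal} rules this out as well.

\begin{lemma}\label{duration}
Let $(C_1)$ and $(C_2)$ hold. There is a random variable $\zeta\ge0$ with property $(D)$ such that a.s.\ $T\le C(1+I_T+\zeta)$ for all $T\ge0$.
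\end{lemma}

\begin{proof}
Choose $R,\delta>0$ such that $\varphi^2(x)\ge\delta$ whenever $|\Lambda(x)|\ge R$. Put
\[
\varepsilon=\frac{\sigma_0^2}{4\cosh^2R},\qquad\kappa=\frac{2\varepsilon^2}{\sigma_0^2},\qquad v(u)=m(u)-\varepsilon\tanh u .
\]
By the maximal inequality for positive supermartingales, the variable
\[
\zeta_1=\sup_{T\ge0}\Big(\int_0^T\frac v\sigma(U_s)\,dW_s-\frac12\int_0^T\frac{v^2}{\sigma^2}(U_s)\,ds\Big)
\]
satisfies $P\{\zeta_1>y\}\le e^{-y}$. Since $v^2/\sigma^2\le2\theta^2\varphi^2+\kappa$, we have
\[
G_T(v)\ge\int_0^T\Big(m'-v'-\frac{v^2}{\sigma^2}\Big)(U_s)\,ds-\zeta_1
\ge\int_0^T\Big(\frac\varepsilon{\cosh^2U_s}-\kappa\Big)ds-2\theta^2I_T-\zeta_1 .
\]
The last integrand is at least $\kappa$ if $|U_s|\le R$, and at least $-\kappa$ otherwise. In both cases it is at least $\kappa-2\kappa\delta^{-1}\varphi^2(X_s)$. By Theorem \ref{maximal},
\[
\kappa T\le(2\theta^2+2\kappa\delta^{-1})I_T+5\log(1+T+I_T)+\zeta_1+\zeta_2 ,
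\]
where $\zeta_2$ has property $(D)$. It remains to use $5\log(1+x)\le\kappa x/2+C$ and to put $\zeta=\zeta_1\vee\zeta_2$.
\end{proof}

\begin{theorem}\label{sequential}
Let $(C_1)$ and $(C_2)$ hold. There is a constant $C$, depending only on $a,b,c,x_0,\theta$, such that for every admissible $Z$ and every $h\ge2$:
\begin{itemize}
\item[(a)] $E\upsilon(h)\le Ch$;
\item[(b)] $P\{\sqrt h\,(\wh_{\upsilon(h)}-\theta)>x\}\le1-\Phi(x)+Ch^{-1/2}\log h$ for all $x\in\RR$;
\item[(c)] $E\big((\wh_{\upsilon(h)}-\theta)_+\big)^2\le\frac1{2h}+Ch^{-3/2}\log h$.
\end{itemize}
Moreover, $\limsup_{T\to\infty}\wh_T\le\theta$ a.s.\ for every admissible $Z$.
\end{theorem}

\begin{proof}
Let $\zeta$ be the larger of the variables in Theorem \ref{finite} and Lemma \ref{duration}. By $(C_2)$, $F$ is bounded from above. By Lemma \ref{duration}, $\liminf I_T/T>0$ a.s., so the last claim follows from Theorem \ref{finite}(a). The same lemma gives $\upsilon(h)\le C(1+h+\zeta)$. This proves (a) and shows that $R_{\upsilon(h)}\le C(\log h+\zeta)$.

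Use the upper bound in \eqref{twosided} at $T=\upsilon(h)$ and divide by $\theta\sqrt h$:
\begin{equation}\label{domination}
\sqrt h\,(\wh_{\upsilon(h)}-\theta)\le N_h+C\,\frac{\log h+\zeta}{\sqrt h},\qquad N_h=\frac{M_{\upsilon(h)}}{\sqrt h}.
\end{equation}
The variable $N_h$ is standard normal, and $P\{\zeta>\log h\}\le Ch^{-1/2}$ by $(D)$. Since $\Phi$ is Lipschitz, (b) follows. By \eqref{domination} and Minkowski's inequality, the $L_2$-norm of the positive part of its left-hand side is at most $2^{-1/2}+Ch^{-1/2}\log h$. Squaring gives (c).
\end{proof}

\begin{remark}
By (b), $\wh_{\upsilon(h)}-x/\sqrt h$ is a lower confidence bound for $\theta$ with coverage at least $\Phi(x)-Ch^{-1/2}\log h$. This holds simultaneously for $Z=\beta B^H$ with all $\beta\in\RR$ and all $H\in(\frac12,1)$. The leading terms in (b) and (c) are the exact values for $Z=0$, so they cannot be improved. Thus the usual bound for the pure diffusion needs no asymptotic widening to protect it against the fractional noise.
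\end{remark}

\subsection{The Ornstein--Uhlenbeck model and sharpness of the results}
Consider
\begin{equation}\label{OU}
dX_t=-\theta X_t\,dt+dZ_t+dW_t,\qquad X_0=0,\quad\theta>0 .
\end{equation}
Conditions $(C_1)$ and $(C_2)$ hold, and \eqref{noint} becomes
\begin{equation}\label{OUest}
\wh_T=\frac{T-X_T^2}{2\int_0^TX_s^2\,ds}.
\end{equation}

\begin{example}[Every ratio in $(0,1)$ occurs]
Let $Z=\beta B^H$ with $\beta>0$. The process $X$ differs by an exponentially small term from a stationary ergodic Gaussian process with variance $(2\theta)^{-1}+\beta^2H\Gamma(2H)\theta^{-2H}$; see \cite{HN} for the fractional part and compare \cite{CWX}. By \eqref{OUest},
\[
\frac{\theta_\infty}\theta=\frac1{1+\beta^2\,\Gamma(2H+1)\,\theta^{1-2H}} .
\]
As $\beta$ varies, this ratio takes every value in $(0,1)$. So both bounds in Theorem \ref{shrink}(a) are sharp.
\end{example}

\begin{example}[Independence cannot be dropped]\label{dependent}
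Correlated noises are allowed in \cite{KMM}. Extend $W$ to the whole line and let $Z=\beta B^H$, where
\[
B_t^H=-\kappa_H\int_{-\infty}^t\big((t-s)^{H-\frac12}-(-s)_+^{H-\frac12}\big)\,dW_s
\]
and $\kappa_H>0$ is the Mandelbrot--Van Ness normalizing constant. This is an fBm adapted to the filtration generated by the increments of $W$. Up to an exponentially small term, $X_t$ equals the ergodic moving average
\[
\int_{-\infty}^t\big(e^{-\theta(t-s)}-\beta g(t-s)\big)\,dW_s,\qquad
g(r)=\kappa_H\big(H-\tfrac12\big)\int_0^re^{-\theta(r-s)}s^{H-\frac32}\,ds .
\]
The function $g$ is positive and square integrable. Hence the variance of the moving average is less than $(2\theta)^{-1}$ for small $\beta>0$. Formula \eqref{OUest} remains valid, and it shows that $\wh_T$ converges a.s.\ to a limit greater than $\theta$.
\end{example}

\begin{example}[There is no matching upper confidence bound]
Let $X$ solve \eqref{OU} with $Z=0$, and let $\delta>0$. The Gaussian process
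\[
Y_t=X_t+(\theta+\delta)\int_0^tX_s\,ds=W_t+\delta\int_0^tX_s\,ds
\]
has covariance
\[
EY_sY_t=s\wedge t+\int_0^s\int_0^t\big(\delta e^{-\theta|p-q|}+\delta^2EX_pX_q\big)\,dq\,dp .
\]
The integrand is the covariance of a continuous centered Gaussian process $\eta$. So $Y$ has the law of $W+\widetilde Z$, where $\widetilde Z_t=\int_0^t\eta_s\,ds$ is independent of $W$. Thus the models $(\theta,0)$ and $(\theta+\delta,\widetilde Z)$ produce the same law of observations, for every $\delta>0$. An upper confidence bound that has level $\gamma$ for all positive parameters and all admissible perturbations must therefore equal $+\infty$ with probability at least $\gamma$ in the model $(\theta,0)$.
\end{example}

\appendix
\section{}

Here $Z=B^H$ is fixed, and constants may depend on $H$.

\begin{proof}[Proof of Lemma \ref{moments}]
By \eqref{kprime}, there are $R,\kappa>0$ such that $\mu(u)\sgn u\le-\kappa$ for $|u|\ge R$. Put $Y_t=B_t^H+\int_0^t\sigma(U_s)dW_s$. Fix $t$, and for integers $j\ge0$ let
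\[
D_j=\sup\{|Y_t-Y_s|:(t-j-1)_+\le s\le t\}.
\]
If $|U_t|>R$, let $s$ be the last time before $t$ at which $|U_s|=R$. By \eqref{U}, $|U_t|\le R+|Y_t-Y_s|-\kappa(t-s)$. So in all cases $|U_t|\le R+\sup_j(D_j-\kappa j)_+$.

Self-similarity and stationarity of the increments of $B^H$, together with the Burkholder inequality, give $ED_j^q\le C_q(j+1)^{qH}$ for every $q\ge2$, uniformly in $t$. Hence, for $j\ge1$,
\[
E\big((D_j-\kappa j)_+\big)^2\le(\kappa j)^{2-q}ED_j^q\le C_q\,j^{2-q(1-H)} .
\]
This is summable if $q>3/(1-H)$. Thus $\sup_tEU_t^2<\infty$, which is equivalent to $(B_1)$.
\end{proof}

The next proof treats $U$ as a Markov process in the stationary random environment $B$, in the spirit of \cite{Cog}. On the circle, $|u|$ denotes the distance from $u$ to $0$. Under either $(B_1)$ or $(B_2)$ we then have $C_0^2:=\sup_tE|U_t|^2<\infty$.

\begin{proof}[Proof of Theorem \ref{ergodic}]
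\emph{Step 1: two copies meet.} Suppose that, given $B$, the processes $U'$ and $U''$ on $[s,\infty)$ are independent and Markov with transition probabilities $P^B$. Suppose also that $E|U_t'|\le C_0$ and $E|U_t''|\le C_0$ for $t\ge s$. Let $\tau_s$ be their first meeting time after $s$. We claim that
\begin{equation}\label{meet}
P\{\tau_s>s+n\}\le\varepsilon_n ,
\end{equation}
where $\varepsilon_n\to0$ does not depend on $s$ or on the two processes.

Fix $R>0$. Call $j\in\{0,\dots,n-1\}$ good if $|U'_{s+j}-U''_{s+j}|\le R$. The expected number of indices that are not good is at most $2nC_0/R$. So at least $n/2$ indices are good, except on an event of probability at most $4C_0/R$. Apply Lemma \ref{coupling} to equation \eqref{V}, using nearest representatives on the line if $S$ is a circle. It shows that after a good index the conditional probability of not meeting within unit time is at most a non-random number $q_R\in(0,1)$. If $N_j$ is the number of good indices less than $j$, then $1_{\{\tau_s>s+j\}}q_R^{-N_j}$ is therefore a supermartingale. Hence
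\[
P\{\tau_s>s+n\}\le4C_0/R+q_R^{n/2}.
\]
Taking the infimum over $R$ proves \eqref{meet}.

\emph{Step 2: construction of $\rho^B$.} Since $B$ has stationary increments, the process started from $0$ at any time has second moments at most $C_0^2$. For $r'>r\ge n$, the coupling inequality and \eqref{meet} give
\[
E\big\|P^B_{-r,0}(0,\cdot)-P^B_{-r',0}(0,\cdot)\big\|\le\varepsilon_n .
\]
So as $r\to\infty$, the measures $P^B_{-r,0}(0,\cdot)$ converge in mean total variation to a probability measure $\rho^B$. The convergence is a.s.\ along a subsequence, so $\rho^B$ is measurable in $B$. By Fatou's lemma, $E\int|u|^2\rho^B(du)\le C_0^2$. By shift covariance, $\rho_t$ is the limit of $P^B_{-r,t}(0,\cdot)$. The Chapman--Kolmogorov equation now gives $\rho_sP^B_{s,t}=\rho_t$ a.s.

To finish (a), it suffices to show that $P^B_{0,1}(u,\cdot)$ charges every interval. Fix $B$ and $y\in\RR$. Start equation \eqref{V} at $u$ and replace its drift by $-\lambda(V_t-y)$. The new solution at time $1$ has mean square distance from $y$ at most $e^{-2\lambda}(u-y)^2+\sigma_1^2/(2\lambda)$. For large $\lambda$ it therefore charges any given neighbourhood of $y$. By Girsanov's theorem, applied as in Lemma \ref{expbound}, its law is absolutely continuous with respect to that of the original solution. So the original solution charges this neighbourhood too.

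\emph{Step 3: tail events.} Let $U',U''$ be as in Step 1 on $[0,\infty)$. Let $A$ be a measurable set of pairs (environment, path) such that membership in $A$ does not depend on the values of the path on any bounded interval. Let $\mathcal G_s$ be generated by $B$ and by both processes up to time $s$. By \eqref{meet}, $\tau_s<\infty$ a.s. The strong Markov property at $\tau_s$ gives
\[
P\{(B,U')\in A\mid\mathcal G_s\}=P\{(B,U'')\in A\mid\mathcal G_s\}.
\]
Letting $s\to\infty$ and using L\'evy's zero-one law, we obtain
\begin{equation}\label{tail}
1_A(B,U')=1_A(B,U'')\quad\text{a.s.}
\end{equation}

\emph{Step 4: proof of} (b) \emph{and} (c). Given $B$, let $\overline U$ be the Markov process with initial law $\rho_0$ and transition probabilities $P^B$. By (a), the law of $(B^{(t)},\overline U_{t+\cdot})$ does not depend on $t\ge0$. By Birkhoff's theorem, the limit
\[
\Xi=\lim_{T\to\infty}\frac1T\int_0^T\chi(B^{(t)})g(\overline U_t)\,dt
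\]
exists a.s.\ and in $L_1$. By \eqref{tail}, two copies of $\overline U$ that are conditionally independent given $B$ yield a.s.\ the same value of $\Xi$. Hence $\Xi$ is a function of $B$, and in $L_1$
\[
\Xi=E[\Xi\mid B]=\lim_{T\to\infty}\frac1T\int_0^T\chi(B^{(t)})\rho_t(g)\,dt .
\]
The flow $B\mapsto B^{(t)}$ is ergodic, because the increments of $B$ are Gaussian and stationary with covariances tending to zero. So $\Xi=E[\chi(B)\rho_0(g)]$. Now apply \eqref{tail} to $U$ and a conditionally independent copy of $\overline U$. This proves (b).

Under $(B_1)$, equation \eqref{U}, Doob's inequality and Gronwall's lemma give $E\sup_{t\le1}\overline U_t^2<\infty$. Stationarity and the Borel--Cantelli lemma then imply $n^{-1}\sup_{n\le t\le n+1}\overline U_t^2\to0$ a.s. So $\overline U_T^2/T\to0$ a.s., and \eqref{tail} transfers this property to $U$.
\end{proof}

\end{document}
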